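# NP-hardness of penalized ℓ₀ minimization: a short proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen, Soussen, Idier and Djermoune proved that minimizing $\|y-Ax\|_2^2+\lambda\|x\|_0$ is NP-hard for $0<\lambda<3$, taking $\lambda$ rational in their construction. We give a proof, valid for every fixed rational $\lambda>0$, that consists of one identity. For a suitable instance, the objective is a constant plus a sum of squares that vanishes exactly at the solutions of a subset sum problem. A separate short argument covers every fixed real $\lambda>0$ and every data term $\|y-Ax\|_p^p$ with fixed $p>0$. Both proofs also apply under non-negativity constraints.**

## I. INTRODUCTION

In sparse approximation, a data vector $y\in\mathbb R^m$ is to be explained by a few columns of a dictionary $A\in\mathbb R^{m\times n}$. A common formulation charges a price $\lambda>0$ for each column used:

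$$\min_{x}\ \|y-Ax\|_2^2+\lambda\|x\|_0. \tag{$\ell_0P$}$$

Here $\|x\|_0=\sum_j|x_j|_0$, where $|u|_0=1$ for $u\neq0$ and $|0|_0=0$. When the coefficients represent intensities or concentrations, one considers instead

$$\min_{x\ge0}\ \|y-Ax\|_2^2+\lambda\|x\|_0. \tag{$\ell_0P+$}$$

The main theorem of Nguyen *et al.* [1, Theorem II.1] states that $(\ell_0P)$ is NP-hard for $0<\lambda<3$. The purpose of this paper is to simplify the proof. We use the observation that

$$(1-u)^2+|u|_0=\begin{cases}1&\text{if }u=0,\\ 1+(1-u)^2&\text{if }u\ne0,\end{cases} \tag{1}$$

so that this function is minimal exactly at $u=0$ and $u=1$. A single real unknown can therefore play the role of a binary one. This proves the theorem for all rational $\lambda>0$, which includes the values used in the construction of [1]. Irrational $\lambda$ and other data terms are treated by a second, independent argument.

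Section II reviews the earlier reductions and gives the two proofs. Section III deals with non-negativity, and Section IV concludes.

## II. HARDNESS OF PENALIZED ℓ₀ MINIMIZATION

### A. Background

The only external results we use are the NP-completeness of the following two problems [2, problems SP13 and SP2]. Theorem II.1 needs only the first.

- **SUBSET SUM.** Given positive integers $w_1,\dots,w_n$ and $s$, is there $x\in\{0,1\}^n$ with $w^Tx=s$?
- **X3C.** Given 3-element subsets $c_1,\dots,c_n$ of $\{1,\dots,m\}$, called triplets, is there a subfamily containing each element exactly once (an exact cover)?

Throughout, $\lambda$ is fixed, $y$ and $A$ are rational inputs, and $F$ denotes the objective function. Hardness for a fixed rational $\lambda$ implies hardness when $\lambda$ is part of the input.

Each reduction below proves hardness in both usual senses. It is NP-hard to compute a minimizer of $F$. It is also NP-hard to decide, for a given rational $k$, whether some $x$ satisfies $F(x)\le\lambda k$.

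### B. Existing analyses

*Reduction from X3C.* The proof in [1] adapts Natarajan's construction [3], in which $A$ is the incidence matrix of the triplets and $y$ is the all-one vector. It first shows by contradiction that an exact cover gives a minimizer, by counting the rows that a smaller support must miss. It then distinguishes four cases for an arbitrary minimizer.

*Reductions with paired unknowns.* The shortest earlier proofs known to us are those of Alexeev and Ward [4, Theorem 2 and Section 4], from SUBSET SUM, and of Chen, Ge, Wang and Ye [5, Theorem 3], from the partition problem. Both treat other penalties as well. They represent each item by two unknowns $u,v$ and a term proportional to $(1-u-v)^2$.

For the $\ell_0$ penalty, one then compares the costs of having zero, one or two non-zero entries in the pair, and concludes that only $(1,0)$ and $(0,1)$ are optimal. As noted in [1], the rescaling used in [5] to change $\lambda$ is undefined for this penalty. Giving the pair terms a large weight, as in [4], avoids that difficulty.

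Although [1] lists $\lambda\ge3$ as open, we do not claim hardness in that range as new. It follows from the paired construction, and strong NP-hardness for general $\lambda$ is also the subject of [6].

*Relation to the present proof.* We keep the term $(s-w^Tx)^2$ of [4], which is the closest earlier work, and remove the pairs altogether. The two minimizers of (1) are the familiar tie of hard thresholding at its threshold (see, *e.g.*, [7]). What we add is the use of this tie to encode the items. Bienstock and Chen [8, Section 4] also obtain binary values with one unknown per item, but for a different problem, with a cardinality bound and two equality constraints.

### C. New analysis

**Theorem II.1.** *Problem $(\ell_0P)$ is NP-hard for every fixed rational $\lambda>0$.*

*Proof.* Write $\lambda=a/b$ with positive integers $a,b$.

*1) Construction of an instance of $(\ell_0P)$.* Given an instance $(w,s)$ of SUBSET SUM, define $y$ and $A$ by listing the entries of $y-Ax$:

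- the entry $s-w^Tx$, once;
- for each $j=1,\dots,n$, the entry $(1-x_j)/b$, repeated $ab$ times.

This is a rational instance with $abn+1$ rows, built in polynomial time since $a$ and $b$ are constants.

*2) Correspondence between solutions.* Since $ab/b^2=\lambda$, equation (1) gives, for all $x\in\mathbb R^n$,

$$F(x)=\lambda n+(s-w^Tx)^2+\lambda\sum_{j:\,x_j\neq0}(1-x_j)^2. \tag{2}$$

Thus $F(x)\ge\lambda n$, with equality if and only if $w^Tx=s$ and every non-zero $x_j$ equals $1$. If SUBSET SUM has solutions, they are therefore exactly the minimizers of $F$. So the instance is decided by testing any one minimizer, or by asking whether $F$ reaches $\lambda n$. ∎

The proof uses no auxiliary unknown, no large weight and no discussion of the size of the support. The unknown of $(\ell_0P)$ is the unknown of SUBSET SUM, and both directions of the reduction are read from (2).

*Remark.* The dictionary has full column rank, unlike those of the paired constructions, and can be made nearly orthogonal. Fix a rational $\eta>0$ and multiply the entry $s-w^Tx$ by $\delta=\min(1,\lambda\eta)/\sum_jw_j$. The equality case in (2) is unchanged. Now $A^TA=\lambda I+\delta^2ww^T$, whose eigenvalues lie in $[\lambda,(1+\eta)\lambda]$. Hence Theorem II.1 holds even when $A^TA$ has condition number at most $1+\eta$. At condition number $1$, the problem is separable and is solved by thresholding.

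### D. Real parameters and ℓₚ data terms

The tie behind (2) must be exact, which is why $\lambda$ was taken rational, as it is in [1, Section II-C]. The next result removes this assumption and also contains [1, Theorem II.2]. It uses the incidence matrix of [1, 3] with a rescaled $y$. The case analysis of [1] is avoided by sharing the price of each column among its three rows.

**Theorem II.2.** *For all fixed real $\lambda>0$ and $p>0$, minimizing $F(x)=\|y-Ax\|_p^p+\lambda\|x\|_0$ is strongly NP-hard.*

*Proof.* Fix a positive integer $t$ with $t^p>\lambda/3$. Given an instance of X3C, let $y=(t,\dots,t)^T$, and let $A_{ij}=1$ if $i\in c_j$ and $A_{ij}=0$ otherwise. For $x\in\mathbb R^n$, let $d_i$ be the number of indices $j$ with $x_j\ne0$ and $i\in c_j$. Then $\sum_id_i=3\|x\|_0$, so

$$F(x)=\sum_{i=1}^m\Big(|t-(Ax)_i|^p+\frac{\lambda}{3}\,d_i\Big). \tag{3}$$

The $i$-th term equals $t^p>\lambda/3$ if $d_i=0$, and is at least $\lambda d_i/3$ otherwise. Hence $F(x)\ge\lambda m/3$, and equality forces every $d_i$ to be $1$, which means that the support of $x$ is an exact cover. Conversely, $t$ times the indicator vector of an exact cover gives equality.

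So an exact cover exists if and only if $F$ reaches $\lambda m/3$, and in that case the support of every minimizer is one. All entries of $y$ and $A$ belong to the fixed set $\{0,1,t\}$, so the hardness is strong. ∎

The bound $\lambda<3$ in [1] is the condition $t^p>\lambda/3$ for the choice $t=1$.

## III. HARDNESS OF NON-NEGATIVE PENALIZED ℓ₀ MINIMIZATION

As in [1, Section III], the proofs carry over to the non-negative setting. The lower bounds obtained from (2) and (3) hold for every $x$. When they are reached, they are reached at a non-negative vector, with entries in $\{0,1\}$ or $\{0,t\}$ respectively. Restricting to $x\ge0$ therefore leaves both reductions valid, and the second one gives the following statement.

**Theorem III.1.** *For all fixed real $\lambda>0$ and $p>0$, the problem $\min_{x\ge0}\|y-Ax\|_p^p+\lambda\|x\|_0$ is strongly NP-hard. In particular, so is $(\ell_0P+)$.*

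## IV. CONCLUSION

For every fixed rational $\lambda>0$, the NP-hardness of $(\ell_0P)$ and $(\ell_0P+)$ follows from identity (2), in which the penalty itself makes the unknowns binary. The row-wise decomposition (3) extends the result to every fixed real $\lambda>0$ and $p>0$, in the strong sense. Both arguments concern exact minimization. We have not addressed approximate minimization or the constrained formulations also studied in [1].
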